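# No Shortcut through Projections: Nearly Tight Deterministic Bounds for Intersecting Two 0/1-Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating linear minimizations (`ALM`) replace the projections in von Neumann's method by linear minimization oracles (`LMO`). We ask how many oracle calls such a replacement must cost when the task is to decide exactly whether two polytopes intersect. For two 0/1-polytopes in dimension $d$, classical cutting-plane methods need $\mathcal O(d^2\log d)$ linear minimizations. We prove that every deterministic algorithm needs $\Omega(d^2/\log^9 d)$ calls in the worst case, even if one call minimizes an arbitrary convex function exactly over either polytope. This covers Euclidean projections, Bregman projections and proximal steps. For polytopes with vertices in $\{0,\dots,d^{11}\}^d$, the lower bound improves to $\Omega(d^2)$. Hence, for deterministic algorithms on these classes, projections save at most a polylogarithmic factor in the worst-case number of calls.

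## 1 Introduction

We study the exact feasibility problem

$$\text{Decide whether}\quad \mathcal P\cap\mathcal Q=\emptyset, \tag{FEAS}$$

where $\mathcal P,\mathcal Q\subseteq\mathbb R^d$ are polytopes with vertices in $\{0,\dots,k\}^d$, each access to which goes through an oracle for that polytope alone. Alternating projections (von Neumann, 1949) use projection oracles. Since linear minimization is often much cheaper, Braun et al. (2023) proposed alternating linear minimizations (`ALM`), shown in Algorithm 1. The question behind this proposal is how many additional calls the weaker oracle requires.

---

**Algorithm 1:** Alternating linear minimizations (`ALM`)

**Input:** $x_0\in\mathcal P$, $y_0\in\mathcal Q$, step-sizes $\eta_t\in[0,1]$. For $t=0,1,\dots$:

1. $u_t\in\arg\min_{u\in\mathcal P}\langle x_t-y_t,u\rangle$ and $x_{t+1}\leftarrow x_t+\eta_t(u_t-x_t)$.
2. $v_t\in\arg\min_{v\in\mathcal Q}\langle y_t-x_{t+1},v\rangle$ and $y_{t+1}\leftarrow y_t+\eta_t(v_t-y_t)$.

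---

Kim (2023) studied accelerated and finite convergence of `ALM`. For two polytopes, that work assumes disjointness, strict complementarity and a unique closest pair. It leaves open the intersecting case and methods that avoid these assumptions. The exact variant of `ALM` by Braun et al. (2023) solves (FEAS), but its guarantee depends on the distance between disjoint polytopes, which can be as small as $(k\sqrt d)^{-\sqrt d}$ (Deza et al., 2024). Cutting-plane methods avoid this dependence (Grötschel et al., 1988; Lee et al., 2015; Dadush et al., 2022) and need $\mathcal O(d^2\log(2dk))$ linear minimizations.

One might expect projections to do much better. A linear minimization returns a single vertex, whereas a projection can depend on $d$ vertices at once. Moreover, one projection solves (FEAS) if $\mathcal Q$ is a known point.

The classical lower bounds do not settle the matter. Bounds obtained by counting vertices (Jaggi, 2013) and the chain constructions for proximal oracles (Woodworth and Srebro, 2016) are at most linear in $d$. The $\Omega(d\log(1/\epsilon))$ bounds for convex minimization (Nemirovski and Yudin, 1983; Braun et al., 2017) concern local oracles and use data whose precision grows with $1/\epsilon$. The nearly quadratic bounds of Basu et al. (2025) and Vempala (2026) concern oracles that return one bit or one number. We know of no earlier superlinear lower bound for (FEAS) with bounded or polynomial $k$ that allows projections.

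### 1.1 Contributions

We grant the algorithm a convex minimization oracle (`CMO`) for each polytope, which contains both projections and linear minimizations as special cases. All bounds concern deterministic algorithms and count oracle calls in the worst case.

1. For $k\ge d^{11}$, problem (FEAS) requires $\Omega(d^2)$ `CMO` calls. The proof stacks $\Omega(d)$ subproblems, each costing $\Omega(d)$ calls, in the same coordinates and at the same scale.

2. For 0/1-polytopes, it requires $\Omega(d^2/\log^9 d)$ `CMO` calls. The main tool encodes lattice points by probability measures on a slightly larger cube, such that every halfspace acts on these measures almost like a linear function.

3. Consequently, for every $k$ bounded by a polynomial in $d$, the complexities with `LMO` and with `CMO` agree up to polylogarithmic factors; see Table 1. Furthermore, no deterministic method can guarantee, on all intersecting 0/1-polytopes, a linear rate whose exponent exceeds order $\log^{10}(d)/d$ per call.

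**Table 1:** Deterministic bounds for (FEAS). Here $D_{\mathcal P},D_{\mathcal Q}$ are the diameters, and $\varepsilon_{\mathcal{PQ}}$ is the least positive distance between the convex hulls of a set of vertices of $\mathcal P$ and a set of vertices of $\mathcal Q$.

| References | Vertices | Oracle | Number of calls |
|---|---|---|---|
| Braun et al. (2023) | arbitrary | `LMO` | $\mathcal O((D_{\mathcal P}^2+D_{\mathcal Q}^2)/\varepsilon_{\mathcal{PQ}}^2)$ |
| Proposition 3.1 (classical) | $\{0,\dots,k\}^d$ | `LMO` | $\mathcal O(d^2\log(2dk))$ |
| Theorem 4.5 | $\{0,\dots,d^{11}\}^d$ | `CMO` | $\Omega(d^2)$ |
| Theorem 5.6 | $\{0,1\}^d$ | `CMO` | $\Omega(d^2/\log^9d)$ |

### 1.2 Outline

Section 2 fixes the oracle model, and Section 3 recalls the upper bound. Section 4 proves the lower bound for lattice polytopes, and Section 5 transfers it to 0/1-polytopes. Section 6 lists open questions. Three technical lemmas are proved in Appendix A.

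## 2 Preliminaries

We write $\operatorname{conv}$ for the convex hull and $\mathrm e$ for Euler's number. All asymptotic constants are absolute.

**Definition 2.1 (Lattice polytope)** *A lattice $(d,k)$-polytope is the convex hull of a nonempty subset of $\{0,\dots,k\}^d$. For $k=1$, it is called a 0/1-polytope.*

**Definition 2.2 (Convex minimization oracle)** *The `CMO` of a polytope $\mathcal P$ receives a lower semicontinuous convex function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. If $\varphi=+\infty$ on $\mathcal P$, it reports this. Otherwise, it returns the lexicographically smallest minimizer of $\varphi$ over $\mathcal P$. The `LMO` is its restriction to linear $\varphi$.*

**Definition 2.3 (Complexity)** *$N_{\mathtt{CMO}}(d,k)$ is the least $N$ such that some deterministic algorithm solves (FEAS) for all pairs of lattice $(d,k)$-polytopes with at most $N$ calls in total to their `CMO`s. Computation between calls is unrestricted. We define $N_{\mathtt{LMO}}(d,k)$ analogously.*

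Clearly $N_{\mathtt{CMO}}\le N_{\mathtt{LMO}}$. Both are nondecreasing in $k$ and, by appending zero coordinates, in $d$. Translating or uniformly scaling the grid does not change them.

The next lemma is the only property of the `CMO` that the lower bounds use. It is a finite form of the separation theorem of Kakutani (1937).

**Lemma 2.4 (Certificate)** *Let $\mathcal X\subseteq\mathbb R^d$ be finite, let $\mathcal P$ be a polytope with vertices in $\mathcal X$, and let $\varphi$ be a query. There is a closed halfspace $H$ with $H\cap\mathcal P=\emptyset$ such that every polytope $\mathcal P'\supseteq\mathcal P$ with vertices in $\mathcal X\setminus H$ gives the same answer to $\varphi$ as $\mathcal P$.*

**Proof** If the answer is a point $x$, let $S$ be the set of all $y$ such that either $\varphi(y)<\varphi(x)$, or $\varphi(y)=\varphi(x)$ and $y$ is lexicographically smaller than $x$. Otherwise, let $S$ be the domain of $\varphi$. The set $S$ is convex and disjoint from $\mathcal P$. Every polytope $\mathcal P'\supseteq\mathcal P$ that is disjoint from $S$ gives the same answer.

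Let $\mathcal Y\subseteq\mathcal X$ be maximal among the sets that contain the vertices of $\mathcal P$ and satisfy $\operatorname{conv}(\mathcal Y)\cap S=\emptyset$. Suppose that a convex combination $z=\sum_i\alpha_iy_i$ of points $y_i\in\mathcal X\setminus\mathcal Y$ lies in $\operatorname{conv}(\mathcal Y)$. By maximality, there are points $s_i=\beta_iy_i+(1-\beta_i)x_i\in S$ with $x_i\in\operatorname{conv}(\mathcal Y)$ and $0<\beta_i\le1$. Then

$$\sum_i\frac{\alpha_i}{\beta_i}s_i=z+\sum_i\frac{\alpha_i(1-\beta_i)}{\beta_i}x_i .$$

The weights on the two sides have the same sum. Dividing by it gives a point of $S\cap\operatorname{conv}(\mathcal Y)$, a contradiction. Hence some closed halfspace $H$ contains $\mathcal X\setminus\mathcal Y$ and misses $\operatorname{conv}(\mathcal Y)$. It has the claimed property. ■

## 3 Exact solutions by linear minimizations

The following baseline is a standard consequence of cutting-plane theory. We include the proof for completeness.

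**Proposition 3.1** *A closest pair of points of two lattice $(d,k)$-polytopes can be computed deterministically with $\mathcal O(d^2\log(2dk))$ `LMO` calls.*

**Proof** Let $\psi(w)=\frac12\|w\|_2^2-\min_{z\in\mathcal P-\mathcal Q}\langle w,z\rangle$. Its minimum is $-\frac12\operatorname{dist}(\mathcal P,\mathcal Q)^2$, attained at the minimum-norm point of $\mathcal P-\mathcal Q\subseteq[-k,k]^d$. On this cube, $|\psi|\le\frac32dk^2$. One call to each `LMO` yields the value and a subgradient of $\psi$. After $N$ steps of the center-of-gravity method on the cube, the best value found exceeds $\min\psi$ by at most $3dk^2(1-1/\mathrm e)^{N/d}$ (Bubeck, 2015, Theorem 2.1).

Let $\mathcal P',\mathcal Q'$ be the convex hulls of the returned vertices. The same run is valid for this pair, so

$$0\le\operatorname{dist}(\mathcal P',\mathcal Q')^2-\operatorname{dist}(\mathcal P,\mathcal Q)^2\le6dk^2(1-1/\mathrm e)^{N/d}.$$

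Each distance is the distance from the origin to the affine hull of some affinely independent integer points in $[-k,k]^d$. Its square is a quotient of integer Gram determinants, with denominator at most $(4dk^2)^d$ by Hadamard's inequality. The two distances are therefore equal for some $N=\mathcal O(d^2\log(2dk))$. A closest pair of $\mathcal P',\mathcal Q'$ can be computed without further calls. ■

## 4 A lower bound for lattice polytopes

We first reduce the task of an adversary to a game with linear functions. We then give a strategy for this game and deduce the lower bound.

### 4.1 The domination game

**Definition 4.1 (Domination game)** *A builder maintains two finite sets $\mathcal A^+,\mathcal A^-\subseteq\mathbb Z^p$, called sides. Odd rounds belong to side $+$ and even rounds to side $-$. In each round, an opponent names a vector $c\in\mathbb R^p$ for that side. The builder may add points at any time and gives each a positive integer rank, subject to the following rule.*

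*A point $g$ may be added to a side only if, for every $c$ named earlier for that side, $\langle c,g\rangle\le\langle c,g'\rangle$ for some point $g'$ of smaller rank that already belonged to that side when $c$ was named.*

We say that $g'$ *dominates* $g$ for $c$. The vectors $c$ will come from Lemma 2.4, and the rule will keep earlier answers valid. Ranks matter only in Section 5.

### 4.2 The strategy of the builder

Fix an even integer $m\ge2$ and an integer $T\ge1$, and set

$$n=2m+4,\quad p=n+4T,\quad L=4n^3,\quad X=8n^4,\quad Y=64n^9,\quad R=3Y,\quad k=256n^{11}.$$

Let $q_i=(1,i,i^2)$ for $i\in\mathbb Z$. For $u\in\mathbb R^n$, let $\hat u$ be $Lu$ with each entry rounded to a nearest integer.

A point of $\mathbb R^p$ consists of a vector $x\in\mathbb R^n$ and $T$ blocks in $\mathbb R^4$. The game has $T$ levels of $m$ rounds each. A point of level $j$ is described by *local coordinates* $(x,z,\tau,r)$, where $(z,\tau)\in\mathbb R^3\times\mathbb R$ is block $j$ and $r$ collects the later blocks. Its earlier blocks are affine functions of $x$, which depend on the side and are fixed by (2) below. Thus, on each side, $\langle c,\cdot\rangle$ is an affine function of the local coordinates. We denote its coefficient vectors of $x$ and $z$ by $c^x$ and $c^z$.

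Within a level, the sides take turns extending a chain that is orthogonal to earlier queries. This idea goes back to Nemirovski and Yudin (1983) and, for two parties, to Arjevani and Shamir (2015) and Woodworth and Srebro (2016). The new step is the passage between levels, which hides all later points at a label $\ell$ that no query has exposed.

---

**Algorithm 2:** Level $j$ of the builder's strategy

1. Choose a unit vector $u_1\in\mathbb R^n$, and let $o^+=0$ and $o^-=\hat u_1$. Add to side $\pm$, with rank $j$, all integer points of two sets:
   - the *base*: $\|x-o^\pm\|_\infty\le n/2$, $\ \|z\|_\infty\le2n^2$, $\ \tau=0$, $\ r=0$;
   - the *shield*: $\|x\|_\infty\le X$, $\ z=\pm Rq_i+(0,0,y)$ with $i\in\{0,2,\dots,2m+2\}$ and $|y|\le Y$, $\ \tau=1$, $\ \|r\|_\infty\le k$.

2. For $i=1,\dots,m$, with $\pm$ denoting the side of round $i$:
   - Choose a unit vector $u_{i+1}$ orthogonal to $u_1,\dots,u_i,c_1^x,\dots,c_{i-1}^x$, and let $a_i=\hat u_i-\hat u_{i+1}$.
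   - Add the *link* $(o^\pm\pm\frac n2a_i,0,0,0)$ to side $\pm$ with rank $j+1$.
   - Receive $c_i$.

3. Choose a unit vector $u_{m+2}$ orthogonal to $u_1,\dots,u_{m+1},c_1^x,\dots,c_m^x$, and let $u_{m+3}=0$. Define $a_{m+1},a_{m+2}$ and their links as in Step 2, but do not add these links. Let
$$x^*=\sum_{i\text{ odd}}a_i=\hat u_1-\sum_{i\text{ even}}a_i,\qquad h=2(\hat u_1+\dots+\hat u_{m+1})+\hat u_{m+2}.$$

4. Choose $\ell\in\{1,3,\dots,2m+1\}$ such that, for every round $i$ and its side $\pm$,
$$\pm\langle c_i^z,q_\ell\rangle\le\max\{\pm\langle c_i^z,q_{\ell-1}\rangle,\ \pm\langle c_i^z,q_{\ell+1}\rangle\}.\tag{1}$$

5. Add the *tip* $(x^*,\mp q_\ell,0,0)$ to side $\pm$ with rank $j+2$. For all points of later levels on side $\pm$, fix block $j$ as
$$z=\pm Rq_\ell+(0,0,\langle h,x-x^*\rangle),\qquad\tau=1.\tag{2}$$

---

After level $T$, each side has one *closing point*. It has $x=0$, all of its blocks are given by (2), and its rank is $T+1$.

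**Lemma 4.2** *The strategy is well defined, obeys the rule of the game, and uses only integer points in $[-k,k]^p$. The same holds if the two closing points are added at the end.*

**Proof** Each $u_i$ must be orthogonal to at most $2m+1<n$ vectors, so it exists. A polynomial of degree at most two has at most one strict local maximum on $\mathbb Z$. Hence each of the $m$ rounds excludes at most one of the $m+1$ labels in (1).

Every point has $\|x\|_\infty\le(n+1)L\le X$. Since $\|h\|_1\le n^2L$,

$$|\langle h,x-x^*\rangle|\le2Xn^2L=Y\qquad\text{whenever }\|x\|_\infty\le X.\tag{3}$$

All coordinates are thus integers bounded by $Rn^2+Y\le k$.

Now fix a vector $c_i$ named in level $j$. Three kinds of points are added to its side afterwards.

*Later links of level $j$.* Let $i'\ge i+2$ have the same parity as $i$, including the indices in Step 3. Both $u_{i'}$ and $u_{i'+1}$ are orthogonal to $c_i^x$. The $x$-part of link $i'$ equals $o^\pm\pm\frac n2L(u_{i'}-u_{i'+1})+\delta$ with $\|\delta\|_\infty\le n/2$. So $c_i$ takes the same value at this link as at $(o^\pm+\delta,0,0,0)$, which lies in the convex hull of the base. A base point therefore dominates the link.

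*The tip of level $j$.* Counting Step 3, each side has $n/4$ links. The tip is the midpoint of their average and the base point $(o^\pm,\mp2q_\ell,0,0)$. By the previous case, it is dominated by a base point or by a link of index at most $i$.

*Points of later levels and the closing point.* Their block $j$ is given by (2). By (3), replacing $q_\ell$ with $q_{\ell-1}$ or $q_{\ell+1}$ gives a shield point of level $j$. By (1), one of these two points dominates.

In each case, the dominating point has smaller rank and was present when $c_i$ was named. ■

The next lemma provides a hyperplane that separates the points of a level and contains the tips and all later levels. This produces a chain of faces as in facial reduction (Borwein and Wolkowicz, 1981).

**Lemma 4.3** *In the local coordinates of level $j$, let*

$$F=\langle h,x^*-x\rangle+\ell^2z_1-2\ell z_2+z_3 .$$

*Then $\pm F>0$ on the base, the shield and the added links of side $\pm$. Moreover, $F=0$ on both tips and on all points satisfying (2).*

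**Proof** The $z$-part of $F$ takes the value $(i-\ell)^2$ at $q_i$. This proves the last claim. Together with (3), it gives $\pm F\ge R-2Y>0$ on the shield.

Let $\bar h=2(u_1+\dots+u_{m+1})+u_{m+2}$. Then $\langle\bar h,u_1\rangle=2$, and $\langle\bar h,u_i-u_{i+1}\rangle$ equals $0$ for $i\le m$ and $1$ for $i\in\{m+1,m+2\}$.

For a base point or an added link of side $\pm$, write $x^*-x=Lw+\delta$. Here $Lw$ is obtained by replacing each $\hat u_i$ with $Lu_i$ and, for a base point, dropping its offset from $o^\pm$. Since $\|\hat u_i-Lu_i\|_2\le\sqrt n/2$, we have

$$\langle\bar h,w\rangle=\pm1,\quad\|w\|_2\le2n,\quad\|\delta\|_2\le n^{3/2},\quad\|\bar h\|_2\le n,\quad\|h-L\bar h\|_2\le n^{3/2}/2 .$$

Hence $\langle h,x^*-x\rangle$ differs from $\pm L^2=\pm16n^6$ by at most $2Ln^{5/2}+n^3/2\le4n^6$, as $n\ge8$. The $z$-part of $F$ has absolute value at most $2n^2(\ell+1)^2\le2n^4$. Thus $\pm F>0$. ■

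**Proposition 4.4** *After $mT$ rounds, $\operatorname{conv}(\mathcal A^+)$ and $\operatorname{conv}(\mathcal A^-)$ are disjoint. If the closing points are added, they intersect.*

**Proof** Let $\mathcal C_j^\pm$ be the convex hull of the points of side $\pm$ from levels $j,j+1,\dots$, written in the local coordinates of level $j$. Set $\mathcal C_{T+1}^\pm=\{0\}\subseteq\mathbb R^n$ if the closing points are added, and $\mathcal C_{T+1}^\pm=\emptyset$ otherwise. It suffices to show that $\mathcal C_j^+$ meets $\mathcal C_j^-$ if and only if $\mathcal C_{j+1}^+$ meets $\mathcal C_{j+1}^-$.

Let $t^\pm$ be the tips of level $j$, and let $E^\pm$ be the affine map that inserts block $j$ according to (2). By Lemma 4.3, a common point of $\mathcal C_j^+$ and $\mathcal C_j^-$ satisfies $F=0$. It therefore has the form

$$(1-\lambda)t^++\lambda E^+(g^+)=(1-\mu)t^-+\mu E^-(g^-),\qquad g^\pm\in\mathcal C_{j+1}^\pm,\quad\lambda,\mu\in[0,1],\tag{4}$$

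where a term with weight zero is omitted. The coordinate $\tau$ gives $\lambda=\mu$, and $t^+\ne t^-$ gives $\lambda>0$. The coordinates $x$ and $r$ then give $g^+=g^-$.

Conversely, if $g^+=g^-$, then (4) holds with $\lambda=\mu=1/(R+1)$, because the multiples of $q_\ell$ cancel on both sides. ■

### 4.3 A lower bound of order $\Omega(d^2)$

**Theorem 4.5** *For all sufficiently large $d$, it holds that $N_{\mathtt{CMO}}(d,d^{11})\ge d^2/200$.*

**Proof** Consider a deterministic algorithm for polytopes with vertices in $\mathbb Z^p\cap[-k,k]^p$ that makes at most $mT/2$ calls. We run the builder's strategy and maintain $\mathcal P=\operatorname{conv}(\mathcal A^+)$ and $\mathcal Q=\operatorname{conv}(\mathcal A^-)$.

Each call uses two consecutive rounds. In the round of the queried side, we answer truthfully for the current polytope. We then name the vector $c$ of the halfspace $H=\{v:\langle c,v\rangle\ge\theta\}$ from Lemma 2.4. In the other round, and in all rounds after the algorithm stops, we name $c=0$.

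Every point added to that side later is dominated by a point outside $H$, so it lies outside $H$. By Lemma 2.4, all answers are correct for the final polytopes, both with and without the closing points. By Proposition 4.4, the algorithm fails on one of these two instances.

Finally, let $T=n$ be the largest multiple of $4$ with $5n\le d$. Then $p\le d$, $2k\le d^{11}$, and $mT/2=n(n-4)/4\ge d^2/200$ for large $d$. ■

## 5 A lower bound for 0/1-polytopes

Writing each coordinate in binary does not transfer Theorem 4.5. A linear function of the bits can single out any one lattice point, so domination is lost. We instead represent each lattice point by a probability measure on the cube. A halfspace will then be able to single out a point only by discarding almost all of its mass.

We work with the cube $\{-1,1\}^{DK}$, split into $D$ blocks of length $K$. Throughout this section, $D$ is a sufficiently large multiple of $10$, and

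$$\kappa=\lceil\log_2D\rceil,\qquad b=15\kappa,\qquad K=2\kappa b+8\kappa,\qquad\sigma=D^{13}.$$

Note that $K=\Theta(\log^2D)$ and $2^b\ge D^2\sigma$.

### 5.1 Encoding integers

For an integer $s$ with $|s|\le2^b$, we define a random $v=(v^0,\dots,v^b)\in\{-1,1\}^K$. The strings $v^0,\dots,v^{b-1}$ have length $2\kappa$, and the last string $v^b$ has length $8\kappa$. Let $z_i\in\mathbb Z$ be half the sum of the entries of $v^i$, and let $y_0=s$.

For $i<b$, draw $v^i$ uniformly subject to $z_i\equiv y_i\pmod2$, and let $y_{i+1}=(y_i-z_i)/2$. Then draw $v^b$ uniformly subject to

$$z_b=y_b=2^{-b}s-\sum_{i<b}2^{i-b}z_i.\tag{5}$$

This is possible because $|y_b|\le\kappa+1\le2\kappa$.

Let $\mu_s$ be the law of $v$. Each of its atoms has mass at least $2^{-K}$. If $W\in\mathbb R^K$ has all entries equal to $2^{i-1}$ on string $i$, then $\langle W,v\rangle=s$. The next lemma shows that small linear functions can barely distinguish nearby values of $s$. Related moment-matching distributions on the level sets of a linear form appear in Sherstov (2013).

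**Lemma 5.1** *Let $s,s'$ be integers in $[-2^b,2^b]$, and let $\eta\in\mathbb R^K$.*

1. *If the entries of $\eta$ on the last string sum to zero, then $\operatorname{Var}_{\mu_s}\langle\eta,v\rangle\ge3\|\eta\|_1^2/(4K)$.*
2. *If $\|\eta\|_1\le1$ and $|s-s'|\le\sigma$, then $\mathbb E_{\mu_s}\mathrm e^{\langle\eta,v\rangle}\le(1+1/D)\,\mathbb E_{\mu_{s'}}\mathrm e^{\langle\eta,v\rangle}$.*

**Proof** See Appendix A.1. ■

To pass from exponential moments to halfspaces, we need a converse of the Chernoff bound.

**Lemma 5.2** *Let $Z$ be a sum of $D$ independent, finitely supported random variables whose atoms all have mass at least $2^{-K}$. Then, for every $\theta\in\mathbb R$,*

$$\inf_{\beta\ge0}\mathbb E\,\mathrm e^{\beta(Z-\theta)}\le64D^22^K\,\mathbb P(Z\ge\theta).$$

**Proof** See Appendix A.2. ■

For a vector $s\in\mathbb Z^D\cap[-2^b,2^b]^D$, let $\mu_s$ be the product of $\mu_{s_1},\dots,\mu_{s_D}$.

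**Lemma 5.3** *For every closed halfspace $H\subseteq\mathbb R^{DK}$, there are $\lambda\in\mathbb R^D$ and a set $J$ of $9D/10$ indices with the following property. If $s,s'\in\mathbb Z^D\cap[-2^b,2^b]^D$ agree outside $J$ and satisfy $\|s'-s\|_\infty\le\sigma$ and $\langle\lambda,s\rangle\le\langle\lambda,s'\rangle$, then*

$$\mu_s(H)\le64\mathrm eD^22^K\mu_{s'}(H)+\mathrm e^{1-D/(200K)}.$$

**Proof** Let $H=\{v:\langle w,v\rangle\ge\theta\}$. Write block $j$ of $w$ as $\lambda_jW+\eta_j$, where the entries of $\eta_j$ on the last string sum to zero. Let $r_j=\|\eta_j\|_1$, let $J$ index the $9D/10$ smallest $r_j$, and let $r=\max_{j\in J}r_j$. Define the convex function

$$\psi_s(\beta)=\ln\mathbb E_{\mu_s}\mathrm e^{\beta(\langle w,v\rangle-\theta)}=\beta(\langle\lambda,s\rangle-\theta)+\sum_j\ln\mathbb E_{\mu_{s_j}}\mathrm e^{\beta\langle\eta_j,v_j\rangle}.$$

The Chernoff bound and the second part of Lemma 5.1 give

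$$\mu_s(H)\le\mathrm e^{\psi_s(\beta)}\le\mathrm e^{1+\psi_{s'}(\beta)}\qquad\text{for all }\beta\ge0\text{ with }\beta r\le1.\tag{6}$$

There are two cases.

1. Suppose that $r=0$ or $\psi_{s'}'(1/r)\ge0$. Then the infimum of $\psi_{s'}$ over the range in (6) equals its infimum over all $\beta\ge0$. Lemma 5.2 gives the claim.

2. Suppose that $r>0$ and $\psi_{s'}'(1/r)<0$. The second derivative $\psi_{s'}''(\beta)$ is the sum over $j$ of the variances of $\langle\eta_j,v_j\rangle$ under the exponentially tilted laws. For $\beta\le1/r_j$, the tilted law of block $j$ has density at least $\mathrm e^{-2}$ with respect to $\mu_{s'_j}$. By the first part of Lemma 5.1, the corresponding variance is at least $3r_j^2/(4\mathrm e^2K)$. Since $\psi_{s'}(0)=0$ and $r_j\ge r$ for $j\notin J$,
$$\psi_{s'}(1/r)=\frac{\psi_{s'}'(1/r)}r-\int_0^{1/r}\beta\,\psi_{s'}''(\beta)\,d\beta\le-\sum_{j\notin J}\frac3{8\mathrm e^2K}\le-\frac D{200K}.$$
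Now (6) with $\beta=1/r$ gives the claim. ■

### 5.2 Encoding lattice points

Lemma 5.3 gives no control over one tenth of the blocks. We compensate with an integer erasure code. Its proof uses a Fourier argument of the kind found in discrepancy theory (Hoberg and Rothvoss, 2019).

**Lemma 5.4** *Let $1\le p\le D/(1000\ln D)$. There is a matrix $B\in\{0,1\}^{p\times D}$ such that, for every set $J$ of $9D/10$ indices, some $M_J\in\{-1,0,1\}^{D\times p}$ has zero rows outside $J$ and satisfies $BM_J=I_p$.*

**Proof** See Appendix A.3. ■

**Proposition 5.5 (Lifting)** *Let $1\le p\le D/(1000\ln D)$, let $\mathcal G=\mathbb Z^p\cap[-D^{11},D^{11}]^p$, and let $\Lambda=4^K$ and $\xi=\mathrm e^{-D/(300K)}$. There are a linear map $\Phi:\mathbb R^{DK}\to\mathbb R^p$ and probability measures $\nu_g$, $g\in\mathcal G$, on $\{-1,1\}^{DK}$ with the following properties.*

1. *$\Phi(v)=g$ for all $v$ in the support of $\nu_g$.*
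2. *For every closed halfspace $H$, there is $c(H)\in\mathbb R^p$ such that, for all $g,g'\in\mathcal G$,*
$$\langle c(H),g\rangle\le\langle c(H),g'\rangle\quad\Longrightarrow\quad\nu_g(H)\le\Lambda\,\nu_{g'}(H)+\xi.\tag{7}$$

**Proof** Take $B$ from Lemma 5.4, and let $\Phi(v)=B(\langle W,v_j\rangle)_{j=1}^D$. Define a probability measure

$$\pi_g(s)=\mathrm e^{-\|s\|_1/\sigma}/Z_g\qquad\text{on}\qquad\{s\in\mathbb Z^D:Bs=g,\ \|s\|_1\le D^2\sigma\},$$

and let $\nu_g=\sum_s\pi_g(s)\mu_s$. For any $J$, the point $s=M_Jg$ has $\|s\|_1\le\sigma$, so $Z_g\ge1/\mathrm e$. The first property is immediate.

Call $s$ *large* if $\|s\|_1>(D^2-1)\sigma$. Then

$$\sum_{s\text{ large}}\mathrm e^{-\|s\|_1/\sigma}\le\mathrm e^{-(D^2-1)/2}\Big(\sum_{i\in\mathbb Z}\mathrm e^{-|i|/(2\sigma)}\Big)^D\le\mathrm e^{-(D^2-1)/2}(1+4\sigma)^D\le\mathrm e^{-D-1}.\tag{8}$$

Given $H$, take $\lambda$ and $J$ from Lemma 5.3, and let $c(H)=M_J^\top\lambda$. For $g,g'$ as in (7), let $\Delta=M_J(g'-g)$. This vector is supported on $J$ and satisfies

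$$B\Delta=g'-g,\qquad\|\Delta\|_1\le2pD^{12}\le\sigma,\qquad\langle\lambda,\Delta\rangle\ge0 .$$

Shifting by $\pm\Delta$ changes the weight $\mathrm e^{-\|s\|_1/\sigma}$ by a factor of at most $\mathrm e$. The shift by $-\Delta$ maps the points of the support of $\pi_{g'}$ that are not large into the support of $\pi_g$. With (8), this gives $Z_{g'}\le\mathrm eZ_g+\mathrm e^{-D-1}\le4Z_g$. Hence $\pi_g(s)\le11\,\pi_{g'}(s+\Delta)$ whenever $s$ is not large.

Apply Lemma 5.3 to each such pair $s,s+\Delta$, and bound the remaining mass by (8). We obtain

$$\nu_g(H)\le704\,\mathrm eD^22^K\nu_{g'}(H)+\mathrm e^{1-D/(200K)}+\mathrm e^{-D}.$$

For large $D$, this implies (7). ■

### 5.3 A lower bound of order $\Omega(d^2/\log^9d)$

Each use of (7) loses a factor $\Lambda$. The ranks ensure that only $T+2$ such losses accumulate, although the game has $mT$ rounds.

**Theorem 5.6** *Every deterministic algorithm that decides whether two 0/1-polytopes in $\mathbb R^d$ intersect makes $\Omega(d^2/\log^9d)$ `CMO` calls in the worst case. Together with Proposition 3.1,*

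$$\Omega(d^2/\log^9d)\le N_{\mathtt{CMO}}(d,1)\le N_{\mathtt{LMO}}(d,1)\le\mathcal O(d^2\log d).$$

**Proof** Let $D$ be the largest multiple of $10$ with $DK\le d$. Let $n=2m+4$ be the largest multiple of $4$ with $n\le D/(2000\ln D)$, and set

$$T=\lfloor D/(1000K^2)\rfloor-3,\qquad N=mT.$$

Then $D=\Theta(d/\log^2d)$ and $N=\Theta(d^2/\log^9d)$. For large $d$, we have $p=n+4T\le D/(1000\ln D)$ and $256n^{11}\le D^{11}$, so Proposition 5.5 applies to all points of the game. Let $\epsilon_\gamma=(2N\Lambda)^\gamma\xi$. Since $2N\Lambda\le\mathrm e^{3K}$, it holds that

$$\epsilon_{T+3}<1.\tag{9}$$

Consider a deterministic algorithm for polytopes with vertices in $\{-1,1\}^{DK}$ that makes at most $N/2$ calls. We schedule its calls as in Theorem 4.5, with side $+$ for $\mathcal P$ and side $-$ for $\mathcal Q$. Each call is answered truthfully for the current polytope. We record the halfspace $H$ from Lemma 2.4 for that side and name $c(H)$ in the game.

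Whenever the builder adds a point $g$, we add to the corresponding polytope all points in the support of $\nu_g$ that avoid every halfspace recorded so far for that side. By Lemma 2.4, all earlier answers remain correct.

We claim that, for a point $g$ of rank $\gamma$, the omitted points have $\nu_g$-mass at most $\epsilon_\gamma$. For $\gamma=1$, nothing is omitted. For $\gamma>1$, consider a halfspace $H$ recorded earlier for the same side. By Lemma 4.2, some point $g'$ of smaller rank dominates $g$ for $c(H)$ and was added before $H$ was recorded. The halfspace $H$ misses all points added for $g'$, so $\nu_{g'}(H)\le\epsilon_{\gamma-1}$ by induction. By (7) and a union bound over at most $N$ halfspaces, the omitted mass is at most $N(\Lambda\epsilon_{\gamma-1}+\xi)\le\epsilon_\gamma$. This proves the claim.

Without the closing points, we have $\Phi(\mathcal P)\subseteq\operatorname{conv}(\mathcal A^+)$ and $\Phi(\mathcal Q)\subseteq\operatorname{conv}(\mathcal A^-)$. By Proposition 4.4, the polytopes $\mathcal P$ and $\mathcal Q$ are disjoint.

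Now add the closing points, and suppose that the polytopes remain disjoint. Then some closed halfspace $H$ contains $\mathcal Q$ and misses $\mathcal P$. Since $\operatorname{conv}(\mathcal A^+)$ meets $\operatorname{conv}(\mathcal A^-)$, there are $g\in\mathcal A^-$ and $g'\in\mathcal A^+$ with $\langle c(H),g\rangle\le\langle c(H),g'\rangle$. All ranks are at most $T+2$, so the claim and (7) give

$$1-\epsilon_{T+2}\le\nu_g(H)\le\Lambda\epsilon_{T+2}+\xi .$$

Hence $1\le3\Lambda\epsilon_{T+2}\le\epsilon_{T+3}$, contradicting (9).

The algorithm thus receives identical answers on a disjoint pair and on an intersecting pair, and it fails on one of them. ■

The theorem also limits convergence rates that hold without assumptions on the position of the polytopes.

**Corollary 5.7** *Suppose that a deterministic method outputs $(x_t,y_t)\in\mathcal P\times\mathcal Q$ after $t$ `CMO` calls, for all 0/1-polytopes $\mathcal P,\mathcal Q\subseteq\mathbb R^d$. Suppose that, for some $\rho>0$, it guarantees $\frac12\|x_t-y_t\|_2^2\le d\,\mathrm e^{-\rho t}$ for all $t\ge2$ and all intersecting pairs. Then $\rho=\mathcal O(\log^{10}(d)/d)$.*

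**Proof** By the proof of Proposition 3.1, disjoint 0/1-polytopes have squared distance at least $(4d)^{-d}$. Comparing $\|x_t-y_t\|_2^2$ with this number solves (FEAS) after $2+\mathcal O(d\log(d)/\rho)$ calls. Theorem 5.6 gives the claim. ■

## 6 Discussion

For deterministic algorithms, we determined the worst-case number of calls needed to decide whether two 0/1-polytopes intersect, up to polylogarithmic factors. It is quadratic in the dimension both for linear minimization and for arbitrary convex minimization over each polytope. The difficulty lies in the interaction of the two sets: if $\mathcal Q$ were known, one `CMO` call to $\mathcal P$ with the indicator function of $\mathcal Q$ would suffice. In this sense, the choice of oracle behind `ALM` loses almost nothing.

The upper bound is attained by a cutting-plane method with unrestricted computation between calls. We do not claim it for Algorithm 1, and projections may still help on particular instances.

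Three questions remain open here. First, our adversary adapts to the queries, so the proofs do not cover randomized algorithms with projections. Second, gaps of $\log d$ for $k=d^{11}$ and of $\log^{10}d$ for $k=1$ remain. Third, we do not control the facet coefficients of the hard instances, and polytopes with small facet coefficients might admit faster methods.

## Appendix A. Missing proofs

### A.1 Proof of Lemma 5.1

Call the entries of $v^0,\dots,v^{b-1}$ *early*, and let $q=2\kappa-1$. Given the preceding strings, $v^i$ is uniform on a parity class for $i<b$, so any $q$ of its entries are independent and uniform. Hence any $q$ early entries are independent and uniform.

For the first part, let $\eta'$ and $\eta''$ be the restrictions of $\eta$ to the early entries and to the last string. Given the early entries, the entries of $v^b$ are exchangeable, have a fixed sum, and have mean $\alpha=z_b/(4\kappa)\in[-\frac12,\frac12]$. Since $\eta''$ sums to zero, $\langle\eta'',v^b\rangle$ has conditional mean zero and conditional variance

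$$(1-\alpha^2)\frac{8\kappa}{8\kappa-1}\|\eta''\|_2^2\ge\frac34\|\eta''\|_2^2 .$$

The early entries contribute variance $\|\eta'\|_2^2$. The total is at least $\frac34\|\eta\|_2^2\ge3\|\eta\|_1^2/(4K)$.

For the second part, let $U(v)=\sum_{i\le q}\langle\eta,v\rangle^i/i!$. On the cube, $|U|\le\mathrm e$ and $|U-\mathrm e^{\langle\eta,v\rangle}|\le\mathrm e/(2\kappa)!$.

The conditional expectation of a product of $i$ distinct entries of $v^b$ is a polynomial of degree at most $i$ in $z_b$. By (5), the expectation of $U$ given the early entries is therefore a polynomial of total degree at most $q$ in these entries and in $2^{-b}s$. By $q$-wise independence,

$$\mathbb E_{\mu_s}U=A(2^{-b}s)$$

for a polynomial $A$ of degree at most $q$ that does not depend on $s$.

We have $|A|\le\mathrm e$ on $2^{-b}\mathbb Z\cap[-1,1]$. Markov's inequality for polynomials states that $\max|A'|\le q^2\max|A|$ on $[-1,1]$. Hence $\max|A|\le\mathrm e+2^{-b-1}q^2\max|A|$. It follows that $\max|A|\le2\mathrm e$ and $\max|A'|\le8\mathrm e\kappa^2$. The two expectations in the lemma thus differ by at most

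$$\frac{2\mathrm e}{(2\kappa)!}+\frac{8\mathrm e\kappa^2\sigma}{2^b}\le\frac{2\mathrm e+8\mathrm e\kappa^2}{D^2}\le\frac1{\mathrm eD}.$$

Both expectations are at least $1/\mathrm e$, which proves the claim. ■

### A.2 Proof of Lemma 5.2

If $\theta>\max Z$, both sides vanish. If $\mathbb P(Z\ge\theta)\ge\frac12$, take $\beta=0$. Otherwise, let $\mathbb P_\beta$ have density proportional to $\mathrm e^{\beta Z}$. The probability $\mathbb P_\beta(Z\ge\theta)$ is continuous in $\beta$ and tends to $1$. Choose $\beta>0$ such that it equals $\frac12$.

The summands $Z_j$ remain independent under $\mathbb P_\beta$. Let $\tau=\ln(8D2^K)$. Since $\mathbb E\,\mathrm e^{\beta Z_j}\ge2^{-K}\mathrm e^{\beta\max Z_j}$,

$$\mathbb P_\beta(Z_j<\max Z_j-\tau/\beta)\le2^K\mathrm e^{-\tau}=\frac1{8D}.$$

Take two independent samples $(Z_j)$ and $(Z_j')$ from $\mathbb P_\beta$, and let $S_i=\sum_{j\le i}Z_j'+\sum_{j>i}Z_j$. Each $S_i$ has the law of $Z$ under $\mathbb P_\beta$.

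With probability at least $\frac14-\frac18$, we have $S_0<\theta\le S_D$ and $Z_j'-Z_j\le\tau/\beta$ for all $j$. In this event, one of $S_1,\dots,S_D$ lies in $I=[\theta,\theta+\tau/\beta]$. Hence $\mathbb P_\beta(Z\in I)\ge1/(8D)$, and

$$\mathbb P(Z\ge\theta)\ge\mathrm e^{-\tau}\,\mathbb P_\beta(Z\in I)\,\mathbb E\,\mathrm e^{\beta(Z-\theta)}\ge\frac{\mathbb E\,\mathrm e^{\beta(Z-\theta)}}{64D^22^K}.\qquad\blacksquare$$

### A.3 Proof of Lemma 5.4

Write $|x|_{\mathbb Z}$ for the distance from $x$ to the nearest integer. Draw the columns $B_j$ independently and uniformly from $\{0,1\}^p$.

Suppose that $\omega\in\mathbb R^p/\mathbb Z^p$ has $|\omega_i|_{\mathbb Z}\ge\frac18$ for some $i$. Flipping entry $i$ of $B_j$ shows that $|\langle B_j,\omega\rangle|_{\mathbb Z}\ge\frac1{16}$ with probability at least $\frac12$. By Hoeffding's inequality, this holds for at least $D/4$ columns, except with probability $\mathrm e^{-D/8}$. The grid of mesh $1/(32p)$ on the torus has $(32p)^p\le\mathrm e^{D/1000}$ points. We can therefore fix $B$ such that the conclusion holds for all grid points with such a coordinate.

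Now fix $J$ and $i$, and let $G(\omega)=\prod_{j\in J}\cos^2(\pi\langle B_j,\omega\rangle)$. Suppose that $|\omega_i|_{\mathbb Z}>\frac16$. Rounding $\omega$ to the grid changes $\omega_i$ and each $\langle B_j,\omega\rangle$ by at most $\frac1{64}$. So at least $D/4-D/10$ indices $j\in J$ have $|\langle B_j,\omega\rangle|_{\mathbb Z}\ge\frac3{64}$. Since $\cos^2(\pi x)\le\exp(-\pi^2|x|_{\mathbb Z}^2)$, we obtain

$$G(\omega)\le\mathrm e^{-D/400}\qquad\text{whenever }|\omega_i|_{\mathbb Z}>\tfrac16.\tag{10}$$

Let $\Delta=u-u'$, where $u,u'$ are independent uniform 0/1-vectors supported on $J$. Then $G(\omega)=\mathbb E\exp(2\pi\sqrt{-1}\,\langle\omega,B\Delta\rangle)$. Since $Bu$ takes at most $(D+1)^p$ values,

$$\int G(\omega)\,d\omega=\mathbb P(Bu=Bu')\ge(D+1)^{-p}\ge\mathrm e^{-D/500}.$$

Let $e^{(i)}$ be the $i$th unit vector. We have $\cos(2\pi\omega_i)\ge\frac12$ when $|\omega_i|_{\mathbb Z}\le\frac16$. Fourier inversion and (10) thus give, for large $D$,

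$$\mathbb P(B\Delta=e^{(i)})=\int G(\omega)\cos(2\pi\omega_i)\,d\omega\ge\frac12\mathrm e^{-D/500}-\frac32\mathrm e^{-D/400}>0 .$$

Any such $\Delta$ serves as column $i$ of $M_J$. ■
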